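# Coding at the Sensor: The Minimum Distortion of One-Way Collaborative Sensing over MACs Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a memoryless state-dependent multiple-access channel (MAC), one transmitter can improve the other's state estimate by describing its own feedback signal. We ask whether the transmitter that receives this help must code as well, when the helper cannot hear it. In the channels studied here, the helper observes an i.i.d. sequence and reaches the sensing transmitter over a deterministic link that depends on both inputs. If the sensing transmitter chooses its inputs without using its feedback, the minimum distortion has a single-letter Wyner–Ziv expression. We show that otherwise no algorithm can compute the minimum distortion from the channel law to a prescribed precision, or decide whether it is zero. This holds at zero message rates, for a uniform binary target state and Hamming distortion, with the other alphabets finite but of unrestricted size. Consequently, every computable inner bound on the capacity-distortion region misses perfect sensing on some such channel.

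## I. Introduction

A terminal that transmits data can also learn about its surroundings from the echoes of its signal. The tradeoff between the two tasks was determined for point-to-point channels in [1] and for degraded broadcast channels in [2]. There the best estimator works symbol by symbol, so the distortion depends on the code only through its input statistics.

The MAC with sensing at both transmitters was introduced in [3]. Ahmadipour, Wigger, and Kobayashi [4] showed that here it pays to *code for sensing*: each transmitter compresses its feedback for the benefit of the other. The idea was developed in [5], which also gives a hybrid coding scheme for the two-way channel, and in [6], which improves the inner and outer bounds for the MAC.

In [4], a transmitter codes over its feedback in order to tell another terminal something. Suppose, then, that only one transmitter senses and that its helper cannot hear it. Does the sensing transmitter have any reason to code? One might expect not. Information flows in one direction only, and in source coding with a side-information "vending machine" [8], adapting the decoder's actions to its past observations brings no gain [9].

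We show that there is a reason: the input of the sensing transmitter can select which part of the helper's signal it hears. The resulting optimization problem is undecidable. From any Turing machine we construct a channel on which a binary state can be sensed with vanishing error rate exactly when the machine halts. On all these channels, the MAC inner bounds of [4]–[6] give an error rate of at least $1/10$.

Undecidability results are known for finite-state channels [10] and network coding [11]. The closest work is that of Wydaeghe [12], who derives the uncomputability of Gaussian network capacity from $\mathrm{MIP}^*=\mathrm{RE}$ [13] and reports recent results of Peng and others on discrete relay and interference channels. Since the MAC with generalized feedback contains the relay channel, those results already bear on its *rates*. Our result concerns its *distortion*. It involves one encoder, one estimator, no messages, and no return link, and the link between the two terminals has a known capacity. Our source of undecidability is the theorem of Bowen, Chapman, Lubotzky, and Vidick on subgroup tests [14], [15].

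Links on which the recipient chooses what to read are familiar from random access coding, and simulating such a link can take more bits than its capacity [16], [17]. Our examples rest on this effect. The converse proof borrows random parities [19], the Fourier analysis of linearity tests [20], and Riesz products [21].

*Notations:* We write $[1:n]=\{1,\dots,n\}$ and $X^n=(X_1,\dots,X_n)$. Logarithms have base 2. The binary entropy function is $h$, and $h^{-1}$ takes values in $[0,1/2]$. The inner product modulo 2 is $\langle\cdot,\cdot\rangle$. Sign vectors are multiplied coordinatewise. A *character* of a sign vector is a product of some of its coordinates, and a *signed character* is a character or its negative.

## II. System Model

We use the model of [4]. The states $(S_{1,t},S_{2,t})$ are i.i.d., the channel law is $P_{YZ_1Z_2|S_1S_2X_1X_2}$, and all alphabets are finite. Transmitter (Tx) $k$ has a uniform message $W_k$ of rate $R_k$ and forms $X_{k,t}$ from $(W_k,Z_k^{t-1})$. After $n$ channel uses it forms $\hat S_k^n$ from $(X_k^n,Z_k^n)$. Its distortion is

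$$\Delta_k^{(n)}=\frac1n\sum_{t=1}^n\mathbb E\,d_k(S_{k,t},\hat S_{k,t}).$$

The receiver decodes both messages from $Y^n$.

**Definition 1.** The capacity-distortion region $\mathcal{CD}$ is the closure of the set of tuples $(R_1,R_2,D_1,D_2)$ for which some sequence of codes has vanishing error probability and $\limsup_n\Delta_k^{(n)}\le D_k$ for $k=1,2$. The least $D_2$ in $\mathcal{CD}$ is denoted $D_{\min}$. The same quantity for *open-loop* codes, in which $X_2^n$ depends only on $W_2$, is denoted $D_{\rm ol}$.

Messages can be fixed to their best values, and a code can be repeated. Hence $D_{\min}$ is the infimum of $\Delta_2^{(n)}$ over all $n$ and all codes without messages. The same holds for $D_{\rm ol}$, with $X_2^n$ deterministic.

**Definition 2.** A channel is *one-way* if

$$Z_1=S_1,\qquad Z_2=(\tilde Z,G),\qquad G=f(X_1,X_2),$$

where $f$ is a function and the echo $\tilde Z$ is drawn from a law $P_{\tilde Z|S_1S_2X_2}$.

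On a one-way channel, nothing that Tx 2 does affects what Tx 1 observes. Our main result is the following theorem. Section III gives the construction, and the appendices prove the two lemmas needed for its converse part.

**Theorem 1.** *There is an algorithm that maps each Turing machine to a rational $\delta>0$ and a one-way channel with rational probabilities, a uniform binary state $S_2$, and Hamming distortion, such that:*

1. *if the machine halts, then $D_{\min}=0$;*
2. *if it does not halt, then $D_{\min}\ge\delta$;*
3. *in both cases, $D_{\rm ol}\ge 1/10$.*

**Remark 1.** Let $C(x_2)=\log|f(\mathcal X_1,x_2)|$. For a fixed sequence $x_2^n$, the link carries $\sum_tC(x_{2,t})$ noiseless bits. The Wyner–Ziv theorem [7], applied for each value of $x_2$ with a delay of one block, therefore gives

$$D_{\rm ol}=\inf\big\{\mathbb E\,d_2(S_2,\phi(V,\tilde Z,X_2)):\ I(V;S_1|\tilde ZX_2)\le\mathbb E\,C(X_2)\big\}.\tag{1}$$

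The infimum is over $P_{X_2}$, $P_{V|S_1X_2}$, and $\phi$.

In the notation of [4], the MAC inner bounds of [4]–[6] all require

$$I(V_1;X_1Z_1|\underline UX_2Z_2)\le I(U_1;Z_2|U_0U_2X_2).$$

On a one-way channel the right side is at most $H(G|X_2)\le\mathbb E\,C(X_2)$. Thus $V=(V_1,\underline U,G)$ is feasible in (1), and these bounds never go below $D_{\rm ol}$.

**Corollary 1.** *Consider one-way channels with rational probabilities, uniform binary $S_2$, and Hamming distortion.*

1. *No algorithm computes $D_{\min}$ to a prescribed precision, or decides whether $D_{\min}=0$.*
2. *If an upper bound on $D_{\min}$ can be computed from the channel to any precision, then it is positive on some channel with $D_{\min}=0$.*
3. *If an algorithm lists rational lower bounds on $D_{\min}$, then on some channel with $D_{\min}>0$ it never lists a positive one.*
4. *No computable function of the channel and a rational $\xi>0$ bounds the blocklength needed for distortion at most $\xi$ on the channels with $D_{\min}=0$.*

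*Proof.* If item 1 or 2 failed, the zero test or a computation to precision $\delta/3$ would decide halting. If item 3 failed, the machines that do not halt could be enumerated. If item 4 failed, a finite search for a code with distortion at most $\delta/2$ would decide halting. ∎

Two examples show why Tx 2 should use its feedback.

**Example 1.** Let $A_0,A_1$ be uniform $L$-bit strings and $J$ a uniform bit, all independent. Set

$$S_1=(A_0,A_1),\qquad S_2=(J,A_J),\qquad \tilde Z=J,$$

with Hamming distortion on $S_2$. The input $X_1$ is a pair of $L$-bit strings, and the bit $X_2$ selects which of them appears as $G$.

Tx 1 forwards its previous observation, and Tx 2 sends its previous $J$. Hence $D_{\min}=0$. The next example shows that $D_{\rm ol}\ge 1/2-1/L$.

**Example 2.** Add the receiver output $Y=X_2$, and take $R_1=0$ and $R_2\in[0,1]$. The least distortion $D(R_2)$ satisfies

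$$h^{-1}(R_2)-1/L\le D(R_2)\le h^{-1}(R_2).\tag{2}$$

So rate and distortion compete, although the echo does not depend on either input.

For achievability we use information embedding [18]. Let $R_2<h(D)$ with $D\le1/2$, and assign a random message to each word in $\{0,1\}^N$. With high probability, some word assigned to the current message lies within distance $DN$ of the previous block of $J$'s. Tx 2 sends this word while Tx 1 forwards its previous block.

For the converse, let $\Pi=(X_2^n,G^n)$. The event $\Pi=\pi$ is the intersection of a condition on $S_1^n$ and a condition on $(J^n,W_2)$, so these are independent given $\Pi$. Moreover $I(S_1^n;\Pi)\le nL$ and $I(J^nW_2;\Pi)\le n$. By Fano's inequality, $\sum_tH(J_t|\Pi)\ge nR_2-o(n)$. The quantities $\theta_t=\min_j\Pr[J_t=j|\Pi]$ therefore satisfy $\frac1n\sum_t\mathbb E\theta_t\ge h^{-1}(R_2)-o(1)$.

Order the $2n$ strings $A_{j,t}$. Let $\eta_{j,t}\in[0,L]$ be the entropy of $A_{j,t}$ given the earlier strings and the realized value of $\Pi$. Then $\mathbb E\sum_{j,t}\eta_{j,t}\ge nL$. Fano's inequality and the chain rule give

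$$\begin{aligned}
n(1+L\Delta_2^{(n)})&\ge H(S_2^n|J^n\Pi)\ge\mathbb E\sum_t\eta_{J_t,t}\\
&\ge\mathbb E\sum_t\Big[\tfrac12(\eta_{0,t}+\eta_{1,t})-(\tfrac12-\theta_t)L\Big]\ge L\sum_t\mathbb E\theta_t .
\end{aligned}$$

This proves (2). For an open-loop code $\theta_t=1/2$, which gives the bound in Example 1.

## III. Proof of Theorem 1

The channel consists of many selectors like the one in Example 1, with exactly enough room to deliver what Tx 2 needs. A good code must then use almost every selection to repeat one earlier request. This defines permutations of the time axis. Because the requests depend on Tx 2's own inputs, the channel can impose relations among these permutations.

### A. Subgroup Tests

Let $\sigma_1,\dots,\sigma_g$ be permutations of a finite set. For a word $w$ in the free group on $g$ generators, let $\sigma_w$ be the corresponding product.

A *challenge* specifies finitely many words, and accepts or rejects a point $x$ according to which of them fix $x$. A *subgroup test* is a rational probability distribution on finitely many challenges. Its *sofic value* is the supremum, over finite sets and permutations, of the probability that a random challenge accepts a uniform point.

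**Fact** ([14, Sec. 7], with [15, Thm. 1.1]). *There is an algorithm that maps each Turing machine to a subgroup test and a rational $\gamma>0$. The sofic value is $1$ if the machine halts, and at most $1-\gamma$ otherwise.*

Replace the challenges of positive probability by their conjunction. The rejection probability does not decrease, and it grows by at most a factor that depends only on the test. Both conclusions of the Fact are therefore preserved.

We may thus assume that the test consists of a finite set $\mathcal W$ of nonempty reduced words and a family $\mathcal P$ of subsets of $\mathcal W$. A point $x$ *passes* if

$$\{w\in\mathcal W:\sigma_wx=x\}\in\mathcal P .$$

By adding words that the test ignores, we make $\mathcal W$ closed under taking nonempty suffixes. We also assume $\mathcal P\ne\emptyset$. Otherwise the value is zero, and we use instead the test $\mathcal W=\{s,s^2\}$, $\mathcal P=\{\{s\}\}$, whose value is also zero.

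Each $w\in\mathcal W$ is either $sw'$ or $s^{-1}w'$, where $s=s(w)$ is a generator and the suffix $w'$ belongs to $\mathcal W$ or is the empty word $\emptyset$. Put $(w^-,w^+)=(w',w)$ in the first case and $(w^-,w^+)=(w,w')$ in the second. In both cases $w^+=s(w)\,w^-$.

### B. The Channel

The input of Tx 2 is described by the sign variables

$$p_0,\dots,p_g,\quad y_\emptyset,\qquad\text{and}\qquad p_w^+,\ p_w^-,\ y_w,\ y'_w,\ z_w^+,\ z_w^-,\ \lambda_w,\ \mu_w\quad(w\in\mathcal W).$$

An assignment is *admissible* if $\{w:\lambda_w=1\}\in\mathcal P$ and, for every $w\in\mathcal W$,

$$y_wy_\emptyset=\begin{cases}1&\text{if }\lambda_w=1,\\ z_w^{\mu_w}&\text{if }\lambda_w=-1.\end{cases}\tag{3}$$

Admissible assignments exist, and the *pointers* $p_s$ and $p_w^\pm$ are unconstrained.

At each use the channel draws two independent uniform signs $J=(r,r')$. Every expression in the left column below, for each $s\in\{0,\dots,g\}$, each $w\in\mathcal W$, and each sign, defines its own *type* $e$. A type has a *selection* $K_e$ and a *request* $Q_e$.

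| Selection $K_e$ | Request $Q_e$ |
|---|---|
| $p_s,\ \ p_w^\pm,\ \ y_\emptyset,\ \ y_w,\ \ \lambda_wy_w,\ \ \mu_wy_w$ | $r$ |
| $y'_w,\ \ \lambda_wy'_w,\ \ \mu_wy'_w$ | $r'$ |
| $y'_w\,y_{w^-}$ | $r'p_0$ |
| $y'_w\,y_{w^+}$ | $r'p_{s(w)}$ |
| $z_w^\pm$ | $r\,p_w^\pm$ |

Call the types in the first two rows *plain* and the others *composite*. The request of a composite type $e$ is $rK_{e^*}$ or $r'K_{e^*}$ for a plain type $e^*$. Number the types $1,\dots,m$, with the composite types first, and give type $e$ the weight $u_e=2^{e-1}$.

The alphabet $\mathcal X_2\subseteq\{\pm1\}^m$ is the set of selection vectors $K$ of admissible assignments. Each variable is a selection or a product of two selections, so $K$ determines the assignment.

Fix a positive integer $L$, and let $\ell=(2^m-1)L$. A *packet* is an $L$-bit string. A *table* consists of $2m$ cells $(e,\pm1)$, where a cell of type $e$ holds $u_e$ packets. For a table $a$ and $q\in\{\pm1\}^m$, let $a[q]\in\{0,1\}^\ell$ be the concatenation of the cells $(e,q_e)$.

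The state $S_1=A$ is a uniform table, and $S_2$ is an independent uniform bit. The input $X_1$ is an arbitrary table, and $X_2=K$. Besides $J$, the channel draws an independent uniform $\Theta\in\{0,1\}^\ell$. Its outputs are

$$Z_1=A,\qquad \tilde Z=\big(J,\ \Theta,\ S_2\oplus\langle\Theta,A[Q]\rangle\big),\qquad G=X_1[K],\tag{4}$$

and $Y$ is constant. This is a one-way channel. One may think of $A$ as clutter that Tx 1 observes. Only the part $A[Q]$ hides the target, and Tx 1 does not know which part this is.

### C. Operations at Tx 2

Suppose the sofic value is $1$. Given $\xi>0$, choose permutations of a set $[1:N]$ such that all but $\xi N$ points pass. Let $\sigma_0$ be the identity. Use $B$ blocks of length $N$, so that $n=BN$, and write $(b,x)$ for position $x$ of block $b$.

At time $(b,x)$ with $b\ge2$, Tx 2 sets

$$p_s=r_{(b-1,\sigma_sx)},\qquad p_w^\pm=r_{(b',x')}.$$

Here $x'=\sigma_w^{\pm1}x$, with $b'=b$ if $x'<x$ and $b'=b-1$ otherwise.

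Call $(b,x)$ *regular* if $b\ge4$ and $x$ passes. At a regular time, Tx 2 sets the remaining variables as follows:

- $y_w=r_{(b-2,\sigma_wx)}$ for $w\in\mathcal W\cup\{\emptyset\}$;
- $y'_w=r'_{(b-1,\sigma_{w^-}x)}$;
- $z_w^+$ is the value of $r\,p_w^+$ at time $(b-2,x)$;
- $z_w^-$ is the value of $r\,p_w^-$ at time $(b-2,\sigma_wx)$;
- $\lambda_w=1$ exactly when $\sigma_wx=x$, and $\mu_w=1$ exactly when $\sigma_wx<x$.

All values left unspecified are taken from one fixed admissible assignment.

The assignment at a regular time is admissible. The condition on the $\lambda_w$ holds because $x$ passes. For (3), note that $y_wy_\emptyset$ equals $1$ if $\sigma_wx=x$, equals $z_w^+$ if $\sigma_wx<x$, and equals $z_w^-$ if $\sigma_wx>x$.

Furthermore, at every regular time $t$ and for every type $e$,

$$K_{e,t}=\pm Q_{e,\pi_e(t)},\qquad \pi_e(t)<t,\tag{5}$$

where the sign and the time $\pi_e(t)$ are deterministic. For the third and fourth rows of the table, take $\pi_e(b,x)=(b-1,\sigma_{w^-}x)$ and use $w^+=s(w)w^-$. For the other rows, (5) is immediate. Each $\pi_e$ is injective, since it permutes the positions and shifts the block by an amount that depends only on the position.

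### D. Operations at Tx 1 and State Estimation

At a regular time $t$, Tx 1 copies the two type-$e$ cells of $A_{\pi_e(t)}$ into the type-$e$ cells of $X_{1,t}$. It swaps them if the sign in (5) is negative. Tx 2 then reads exactly the type-$e$ cell that was requested at time $\pi_e(t)$.

The image of each $\pi_e$ misses at most $(\xi+3/B)n$ times. At every time $t$ that lies in all $m$ images, Tx 2 knows $A_t[Q_t]$ and recovers $S_{2,t}$ from (4). The distortion is thus at most $m(\xi+3/B)$. Hence sofic value $1$ implies $D_{\min}=0$, for every $L$.

### E. Converse

From now on, $O(x)$ denotes a quantity of absolute value at most $cx$, where $c$ is a fixed polynomial in $m$ and $2^m$. In particular, $c$ is computable and does not depend on $n$, $L$, or the code.

A *protocol* consists of a map $A^n\mapsto X_1^n$ and maps $(J^{t-1},G^{t-1})\mapsto K_t\in\mathcal X_2$, where $G_t=X_{1,t}[K_t]$. It is *$\epsilon$-good* if

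$$\sum_{t=1}^nH\big(A_t[Q_t]\,\big|\,J^nG^n\big)\le\epsilon n\ell .\tag{6}$$

**Lemma 1.** *A code without messages and with distortion at most $\Delta\le1/2$ yields an $\epsilon$-good protocol, where*

$$\epsilon=h(\Delta)+(m+2)/\sqrt\ell .$$

*If the code is open-loop, then $\epsilon\ge1/2$.*

**Lemma 2.** *Suppose an $\epsilon$-good protocol exists, with $1/\ell\le\epsilon\le1$. Then there are signed characters $k_{e,t}$ of $J^{t-1}$ and permutations $\pi_1,\dots,\pi_m$ of $[1:n]$ with the following property. Let $q_{e,t}$ be the requests obtained by using $k$ in place of $K$. For all but $O(\sqrt\epsilon\,n)$ times $t$:*

*(i) $(k_{1,t},\dots,k_{m,t})\in\mathcal X_2$ for every value of $J^n$;*

*(ii) $k_{e,t}=\pm q_{e,\pi_e(t)}$ as functions, with a constant sign, for every $e$.*

The proofs are in Appendices A and B. We now turn the permutations of Lemma 2 into a strategy for the test. Name each type by its selection, and define

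$$\sigma_s=\pi_{p_s}\circ\pi_{p_0}^{-1},\qquad s\in[1:g].$$

Call $t$ *good* if (i) and (ii) hold at $t$ and at every $\pi_e(t)$. All but $O(\sqrt\epsilon\,n)$ times are good.

Fix a good $t$. By (i), the input variables at time $t$ are signed characters that always form an admissible assignment. Put $x_w=\pi_{y_w}(t)$ and $v_w=\pi_{y'_w}(t)$. By (ii),

$$y_w=\pm r_{x_w},\qquad y'_w=\pm r'_{v_w}.$$

Apply (ii) to the type $e$ with selection $y'_wy_{w^-}$, and then to the type $p_0$ at time $v=\pi_e(t)$. This gives

$$r'_{v_w}\,r_{x_{w^-}}=\pm\,r'_v\,r_{\pi_{p_0}(v)} .$$

Hence $v=v_w$ and $x_{w^-}=\pi_{p_0}(v_w)$. In the same way $x_{w^+}=\pi_{p_{s(w)}}(v_w)$, so $x_{w^+}=\sigma_{s(w)}x_{w^-}$. Induction on the length of $w$ yields

$$x_w=\sigma_wx_\emptyset\qquad(w\in\mathcal W).\tag{7}$$

Next, $\lambda_w=(\lambda_wy_w)\,y_w$ depends only on the signs $r$, while $\lambda_w=(\lambda_wy'_w)\,y'_w$ depends only on the signs $r'$. So $\lambda_w$ is constant, and likewise $\mu_w$. There are two cases in (3).

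- If $\lambda_w=1$, then $y_wy_\emptyset$ is constant, so $x_w=x_\emptyset$.
- If $\lambda_w=-1$, then $y_wy_\emptyset=z_w^{\mu_w}$, which by (ii) is a request up to sign. A request is a fresh sign times a function of earlier signs, so it is not constant. Hence $x_w\ne x_\emptyset$.

By (7), the words that fix $x_\emptyset$ are exactly those with $\lambda_w=1$. They form a member of $\mathcal P$, so $x_\emptyset$ passes. Since $t\mapsto x_\emptyset$ is a permutation, we conclude that

$$\text{sofic value}\ \ge\ 1-c_m\sqrt\epsilon\tag{8}$$

for a constant $c_m\ge1$ that is computable from $m$.

### F. Choice of the Parameters

Given a Turing machine, compute the test and $\gamma\le1$ from the Fact. Choose $L$ and a rational $\delta\in(0,1/2]$ such that

$$\frac{m+2}{\sqrt\ell}\le0.03,\qquad h(\delta)+\frac{m+2}{\sqrt\ell}<\frac{\gamma^2}{c_m^2}.$$

Item 1 of the theorem follows from Section III-D. If some code has distortion at most $\delta$, then Lemma 1 and (8) show that the sofic value exceeds $1-\gamma$, so the machine halts. This proves item 2. Item 3 follows from the last assertion of Lemma 1, because $h(1/10)<0.47$. ∎

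## IV. Summary

A sensing transmitter can gain from coding over its feedback even when its helper cannot hear it. On one-way channels, allowing such coding turns the single-letter expression (1) into a quantity that no algorithm can compute from the channel law, already for a binary target state at zero rates.

The alphabets and the gap $\delta$ in Theorem 1 depend on the Turing machine. The theorem does not settle computability for a fixed alphabet size, or approximation to within a fixed additive constant.

## Appendix A: Analysis of the State Estimation

We prove Lemma 1. Write $F_t=A_t[Q_t]$ and $T_t=S_{2,t}\oplus\langle\Theta_t,F_t\rangle$.

*1) Fixing the masked states.* For each value of $(A^n,J^n,\Theta^n)$, the map $S_2^n\mapsto T^n$ is a bijection, because $F_t$ depends on $S_2^n$ only through $S_2^{t-1}$. So $T^n$ is uniform and independent of $(A^n,J^n,\Theta^n)$. Fix a value of $T^n$ for which the conditional distortion is at most $\Delta$. Tx 2 now guesses the bits $\langle\Theta_t,F_t\rangle$ from $(J^n,G^n,\Theta^n)$ with average error probability at most $\Delta$.

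Let $\Pi=(J^n,K^n,G^n)$, which determines $Q^n$. The event $\Pi=\pi$ is the intersection of three conditions: one on $J^n$, one on $A^n$ (the tables give the prescribed answers), and one on $\Theta^n$ (Tx 2 makes the prescribed selections). Hence $A^n$ and $\Theta^n$ are independent given $\Pi$. Also,

$$\sum_t\big(\ell-H(\Theta_t|\Pi)\big)\le I(\Theta^n;\Pi)\le I(\Theta^n;K^n|A^nJ^n)\le mn .\tag{9}$$

*2) From one parity to the whole string.* Fix $t$ and condition on $\Pi=\pi$. Let $\alpha$ be the error probability of the $t$-th guess, and let $\kappa=\ell-H(\Theta_t|\Pi=\pi)$.

Draw $\ell$ independent copies of $\Theta^n$ from its conditional law, independently of $A^n$. They give vectors $\theta_1,\dots,\theta_\ell$ and guesses of the parities $\langle\theta_i,F_t\rangle$, each wrong with probability $\alpha$. If $\rho$ is the codimension of the span of the $\theta_i$, then

$$H(F_t|\Pi=\pi)\le\ell\,h(\alpha)+\mathbb E\rho .$$

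If a subspace of codimension at least $\sqrt\ell$ contains $\Theta_t$ with probability $p$, then $\ell-\kappa\le1+\ell-p\sqrt\ell$. So $p\le(\kappa+1)/\sqrt\ell$. Now $\rho$ is the number of $i$ for which $\theta_i$ lies in the span of its predecessors. Either $\rho<\sqrt\ell$, or all these spans have codimension at least $\sqrt\ell$. Therefore

$$\mathbb E\rho\le\sqrt\ell+\ell\cdot\frac{\kappa+1}{\sqrt\ell}=(\kappa+2)\sqrt\ell .$$

Average over $\pi$ and $t$. By (9) and the concavity of $h$, we obtain $\sum_tH(F_t|\Pi)\le\epsilon n\ell$. Further conditioning cannot increase entropy, so the bound also holds for some fixed value of $\Theta^n$. Fixing this value gives a protocol, in which $K^n$ is a function of $(J^n,G^n)$. It satisfies (6).

*3) Open-loop codes.* Here $K^n$ is constant, so $J^n$ is independent of $(A^n,G^n)$. Each packet of $A^n$ is requested with probability $1/2$. The chain rule, with the packets in a fixed order, gives

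$$\epsilon n\ell\ge H(F^n|J^nG^n)\ge\tfrac12H(A^n|G^n)\ge\tfrac12(2n\ell-n\ell).$$

Hence $\epsilon\ge1/2$. ∎

## Appendix B: Analysis of Tx 2's Inputs

We prove Lemma 2. In this appendix, write $A=A^n$, $X=X_1^n$, and $J=J^n\in\{\pm1\}^{2n}$. For a fixed value of $A$, the protocol can be run on any value of $J$. This makes $K_{e,t}$ and $Q_{e,t}$ functions of $J$, and $K_{e,t}$ depends only on the signs before time $t$. We suppress their dependence on $A$.

*1) Comparing several runs.* We first show that selections and requests have nearly the same even moments of orders two and four.

**Lemma 3.** *Let $d\in\{2,4\}$. Suppose each of $J^{(1)},\dots,J^{(d)}$, taken by itself, is uniform and independent of $A$. Their joint law may depend on $A$. Then*

$$\mathbb E\sum_{t,e}u_e\Big[\prod_{i=1}^dK_{e,t}(J^{(i)})-\prod_{i=1}^dQ_{e,t}(J^{(i)})\Big]=O(\epsilon n).\tag{10}$$

*Proof.* Consider a packet $A_\omega$ of the table $A_t$. Both $G^n$ and the event that this packet is requested are determined by $(X,J)$. Given $X$, the event has probability $1/2$, and $J$ is independent of $A$. Hence

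$$H(A_t[Q_t]\,|\,J\,G^n)\ge H(A_t[Q_t]\,|\,X J)\ge\tfrac12H(A_\omega|X).$$

Summing over all packets and using (6) gives $H(A|X)=O(\epsilon n\ell)$. Thus $H(X)=2n\ell+O(\epsilon n\ell)$.

Let $\Omega$ list the signs and the selections of all $d$ runs. Since $\epsilon\ell\ge1$, we have $H(\Omega)\le4(m+2)n=O(\epsilon n\ell)$. Let $\mathcal I$ be any set of packet positions that is determined by $\Omega$. Then $H(X_{\mathcal I}|\Omega)\le L\,\mathbb E|\mathcal I|$, and

$$H(X)\le H(\Omega)+H(X_{\mathcal I}|\Omega)+2n\ell-L\,\mathbb E|\mathcal I| .$$

The same inequalities hold for $A$. Consequently,

$$H(X_{\mathcal I}|\Omega)=L\,\mathbb E|\mathcal I|+O(\epsilon n\ell),\qquad H(A_{\mathcal I}|\Omega)=L\,\mathbb E|\mathcal I|+O(\epsilon n\ell).\tag{11}$$

Let $\mathcal R_i$ be the positions read in run $i$, and $\mathcal D_i$ the positions requested. By (6),

$$H(A_{\mathcal D_i}|X_{\mathcal R_i}\Omega)\le\epsilon n\ell .$$

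Since $|\mathcal R_i|=|\mathcal D_i|$, equation (11) and the chain rule also give $H(X_{\mathcal R_i}|A_{\mathcal D_i}\Omega)=O(\epsilon n\ell)$.

Put $\mathcal R=\bigcup_i\mathcal R_i$ and $\mathcal D=\bigcup_i\mathcal D_i$. Given $\Omega$, each of $X_{\mathcal R}$ and $A_{\mathcal D}$ has conditional entropy $O(\epsilon n\ell)$ given the other. By (11),

$$\mathbb E|\mathcal R|-\mathbb E|\mathcal D|=O(\epsilon n).$$

Now

$$|\mathcal R|=\sum_{t,e}u_e\big(2-\mathbb 1\{K_{e,t}\text{ has the same value in all runs}\}\big),$$

and $|\mathcal D|$ is given by the same formula with $Q$. Two signs agree with indicator $(1+\xi_1\xi_2)/2$, which proves (10) for $d=2$. Four signs agree with indicator

$$\tfrac18\Big(1+\sum_{i<j}\xi_i\xi_j+\xi_1\xi_2\xi_3\xi_4\Big).$$

Together with the case $d=2$, this proves (10) for $d=4$. ∎

*2) The selections are close to characters.* For a sign-valued function $\varphi$ with Fourier coefficients $\hat\varphi(\chi)=\mathbb E[\varphi\chi]$, put

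$$\beta(\varphi)=1-\sum_\chi\hat\varphi(\chi)^4\ge0 .$$

For independent uniform $J^{(1)},J^{(2)},J^{(3)}$ and $J^{(4)}=J^{(1)}J^{(2)}J^{(3)}$, we have $\mathbb E\prod_i\varphi(J^{(i)})=1-\beta(\varphi)$. Lemma 3 therefore gives

$$\mathbb E\sum_{t,e}u_e\big[\beta(K_{e,t})-\beta(Q_{e,t})\big]=O(\epsilon n).$$

Here $\beta(Q_{e,t})=0$ for plain $e$, and $\beta(Q_{e,t})=\beta(K_{e^*,t})$ for composite $e$. The weight of each plain type exceeds the total weight of the composite types. So every $\beta(K_{e,t})$ has net coefficient at least $1$, and

$$\mathbb E\sum_{t,e}\beta(K_{e,t})=O(\epsilon n).$$

For each value of $A$, let $k_{e,t}$ be a signed character closest to $K_{e,t}$. Its Fourier coefficient is nonzero, so it involves only signs before time $t$. By Parseval's identity, $\max_\chi|\hat\varphi(\chi)|\ge1-\beta(\varphi)$. Hence

$$\eta(A):=\sum_{t,e}\Pr_J[K_{e,t}\ne k_{e,t}]\qquad\text{satisfies}\qquad\mathbb E\,\eta(A)=O(\epsilon n).\tag{12}$$

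*3) Fixing the state sequence.* For a character $\chi$, let $N_e(\chi)$ be the number of $t$ with $k_{e,t}=\pm\chi$. Let $N'_e(\chi)$ be the number with $q_{e,t}=\pm\chi$. Define

$$\nu(\chi)=\sum_eu_e\big(N_e(\chi)-N'_e(\chi)\big),\qquad\Phi_A(\zeta)=\sum_\chi\nu(\chi)\chi(\zeta)\quad(\zeta\in\{\pm1\}^{2n}).$$

If $k=\pm\chi$, then $k(J)k(J\zeta)=\chi(\zeta)$. For any function $\zeta(A)$, the runs $J$ and $J\zeta(A)$ satisfy the hypothesis of Lemma 3. Using (12) to replace $K,Q$ by $k,q$, we get $\mathbb E\,\Phi_A(\zeta(A))=O(\epsilon n)$.

Apply this to a maximizer and to a minimizer of $\Phi_A$. Since $\Phi_A(1,\dots,1)=0$, it follows that $\mathbb E\max_\zeta|\Phi_A(\zeta)|=O(\epsilon n)$. We now fix a value $a$ of $A$ such that

$$\eta(a)+\max_\zeta|\Phi_a(\zeta)|=O(\epsilon n).\tag{13}$$

The vector $(k_{1,t},\dots,k_{m,t})$ is an affine function of $J$ over $\mathbb F_2$, so each of its values has probability at least $2^{-m}$. If $\sum_e\Pr_J[K_{e,t}\ne k_{e,t}]<2^{-m}$, then each such value is also a value of $K_t$, and thus lies in $\mathcal X_2$. This proves (i) for all but $2^m\eta(a)=O(\epsilon n)$ times.

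*4) Matching the characters.* Fix $e$, and write $q_{e,t}=\pm\chi_t$. The character $\chi_t$ contains one sign of time $t$ and otherwise only earlier signs. So $\chi_1,\dots,\chi_n$ are linearly independent over $\mathbb F_2$. In particular, $N'_e(\chi)\le1$ for all $\chi$.

Complete the $\chi_t$ to a basis of the character group. Draw $\zeta$ so that the basis characters take independent values, with

$$\mathbb E\chi_t(\zeta)=\sqrt\epsilon\,\operatorname{sgn}\nu(\chi_t)$$

and with mean zero for the other basis characters. Every nonconstant character other than the $\chi_t$ then has mean at most $\epsilon$ in absolute value. Moreover, $\sum_\chi|\nu(\chi)|=O(n)$. The value of $\nu$ at the constant character is the uniform average of $\Phi_a$, which is $O(\epsilon n)$. Taking the expectation of $\Phi_a(\zeta)$ and using (13), we find

$$\sqrt\epsilon\sum_t|\nu(\chi_t)|=O(\epsilon n).$$

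Summing over $e$ shows that $|\nu|$ has total mass $O(\sqrt\epsilon\,n)$ on the requested characters. On all other characters $\nu\ge0$, and $\sum_\chi\nu(\chi)=0$. Hence

$$\|\nu\|_1:=\sum_\chi|\nu(\chi)|=O(\sqrt\epsilon\,n).\tag{14}$$

*5) Matching the types.* Since $\nu$ is integer valued, at most $\|\nu\|_1$ characters have $\nu(\chi)\ne0$. Define the excess of a character as $\sum_e\big(N_e(\chi)-N'_e(\chi)\big)$. The excesses sum to zero, and each is at least $-m$.

If $\nu(\chi)=0$, then

$$\sum_e2^{e-1}N_e(\chi)=\sum_e2^{e-1}N'_e(\chi),$$

and the right side is a binary expansion. Among all ways of writing an integer as a sum of powers of two, the binary expansion is the unique one with the fewest terms. So the excess of such a $\chi$ is nonnegative, and it is zero only if $N_e(\chi)=N'_e(\chi)$ for all $e$.

It follows that at most $m\|\nu\|_1$ characters with $\nu(\chi)=0$ have positive excess. Thus $N_e(\chi)=N'_e(\chi)$ for all $e$, except at $(m+1)\|\nu\|_1$ or fewer characters. By (14), for each $e$, all but $O(\sqrt\epsilon\,n)$ of the $n$ distinct requests of type $e$ equal, up to sign, exactly one selection of type $e$. Extend this partial matching to a permutation $\pi_e$. This proves (ii). ∎
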